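\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Q}{\mathcal{Q}}

\title{Histories for Attention: A Short Proof of the\\ Minimal Common Supergraph Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention mask determines which inputs each position of a Transformer can use. Li and Guo describe the resulting information flow by a Hasse diagram, and give a criterion for merging the diagrams of several training tasks into a minimal common supergraph. This paper gives short, self-contained proofs of both results. For the criterion, we replace each node by the isomorphism type of its history. Types are already partially ordered, so nothing has to be glued together, and the verification reduces to one line. The proof covers every family for which the criterion is true, including all families in which no task repeats a position-encoded token. The same line shows that the optimum is unique. If repeated tokens are admitted, the criterion can fail, and we determine exactly when.
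\end{abstract}

\section{Introduction}

A suitable attention mask lets one forward pass of a Transformer serve many training tasks. The causal mask is the standard example: it handles all prefixes of a sequence together and computes their shared parts once.

One line of work studies masks as directed graphs; Wu et al.\ \cite{Wu}, for instance, analyze stacked attention layers through reachability. Another removes repeated computation, as Feil and Lipp \cite{Radix} do by storing causal sequences in a prefix trie. Li and Guo \cite{LG} treat both matters for general masks. They show that information flow stabilizes to a partial order \cite[Theorems 2.6 and 2.10]{LG}. Their central construction, the minimal common supergraph criterion \cite[Theorem 3.7]{LG}, states that identifying equivalent nodes gives the smallest diagram serving a family of tasks.

Related constructions are well known in concurrency theory. Representing an event by its causal history goes back to Nielsen, Plotkin and Winskel \cite{NPW}, and the prefix order on labelled posets is used by Pratt \cite{Pratt} and Rensink \cite{Rensink}. The closest construction we know is that of Ponce-de-Le\'on et al.\ \cite[Section 3]{PRCHH}, who name events by label and history and then merge partially ordered runs by union and transitive closure. We borrow histories and the prefix order from this literature.

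The only earlier proof of the criterion that we know is the one in \cite{LG}. It checks that node equivalence is an equivalence relation, selects representatives, lifts the task orders to the quotient, takes a transitive closure, and obtains minimality by contradiction. Two further facts are asserted there without an argument: that the closure is antisymmetric, and that merging preserves the history of each node. The second can fail when a task contains the same position-encoded token twice.

This paper writes down the merged order directly, by a formula that does not depend on the family. The formula takes the place of the quotient and closure construction, and it settles both outstanding facts. Only the counting lower bound is retained from \cite{LG}. If the inputs of each task are distinct, we obtain the criterion as stated. If repetitions are allowed, we obtain it under a condition that is necessary as well as sufficient, so no true case is lost. No proof below relies on a cited result.

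\section{Characterization}

This section obtains convergence and the partial order together, by comparing positions through the sets of inputs that reach them. The ingredients are classical facts about directed graphs \cite{HNC}, and we claim no novelty for them.

\subsection{The Reachability Matrix}

\begin{definition}[Adjacency and Reachability]
Given a mask on $n$ positions, put $A_{i,j}=1$ if $i$ may attend to $j$ or if $i=j$, and $A_{i,j}=0$ otherwise. The diagonal accounts for residual connections. A \emph{walk} is a sequence of positions in which each consecutive pair $(i,j)$ has $A_{i,j}=1$. The \emph{reachability matrix} of $L$ layers is the Boolean power $A^L$, whose $(i,j)$ entry is $1$ exactly when some walk of $L$ steps leads from $i$ to $j$.
\end{definition}

\subsection{Convergence and the Hasse Diagram}

\begin{theorem}[Limiting Partial Order]\label{thm:flow}
The powers $A^L$ with $L\ge n-1$ all equal one matrix $R$, and $R=R\times A=R\times R$. The relation $j\preceq i\iff R_{i,j}=1$ is a preorder, and it induces a well-defined partial order on the classes of mutually reachable positions.
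\end{theorem}

\begin{proof}
Let $D(i)$ be the set of endpoints of walks from $i$. For $L\ge n-1$,
\begin{equation}\label{eq:flow}
 (A^L)_{i,j}=1\iff j\in D(i)\iff D(j)\subseteq D(i).
\end{equation}
The first equivalence holds because a shortest walk has at most $n-1$ steps and can be padded with loops. The second holds because walks concatenate and $j\in D(j)$. Thus $R$ exists, and $R\times A$ and $R\times R$, being powers of exponent at least $n-1$, equal $R$. By \eqref{eq:flow}, $\preceq$ is inclusion of the sets $D(i)$. The classes therefore correspond to the distinct sets $D(i)$, which inclusion partially orders.
\end{proof}

The \emph{Hasse diagram} of the mask has these classes as nodes, with an edge $c\to d$ when $c<d$ and no node lies strictly between them. Refining $c<d$ to a longest chain gives a path of such edges, so the diagram and the order determine each other. We work with the order from now on.

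\section{Construction}

This section recalls the merging problem of \cite{LG}, defines the order on types, and proves the criterion.

\subsection{Tasks and Their Diagrams}

\begin{definition}[Dense Task and Diagram]
A \emph{task} consists of a finite sequence of input tokens, a mask, and training labels. Tokens include their positional encodings. The task is \emph{dense} if $A=R$. A \emph{diagram} is a finite poset in which each node $c$ carries a nonempty finite multiset $\mathcal I_c$ of tokens, its \emph{input}. The diagram of a task is the poset of Theorem~\ref{thm:flow}, each class carrying the tokens at its positions. An \emph{isomorphism} of diagrams is an order isomorphism that preserves inputs.
\end{definition}

Every diagram comes from a dense task. Give each node $c$ one position for each member of $\mathcal I_c$, and let the positions of $c$ attend to those of $x$ exactly when $x\le c$. This relation is reflexive and transitive, so $A=R$, and by antisymmetry its classes are the given nodes. It therefore suffices to construct diagrams.

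Labels play no part in the merging problem of \cite[Definition 3.6]{LG}. We also place no bound on the length of a task. Definition 3.1 of \cite{LG} bounds it by the sample size, but that bound is not applied there to merged tasks: Butterfly Attention has $3n-2$ positions on a sample of $2n$ tokens.

\subsection{Node Equivalence and Types}

\begin{definition}[History and Type]
The \emph{history} of a node $c$ is the diagram $\dn c=\{x: x\le c\}$. Its isomorphism class is the \emph{type} $[c]$. Two nodes are \emph{equivalent}, written $c\approx d$, if $[c]=[d]$.
\end{definition}

This agrees with \cite[Definition 3.5]{LG}, since a bijection of histories preserves and reflects Hasse edges exactly when it is an order isomorphism, and it then sends top to top. In particular we may put $\mathcal I_{[c]}=\mathcal I_c$.

\begin{lemma}[Prefix Order]\label{lem:order}
Types are partially ordered by
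\begin{equation}\label{eq:order}
 q\le^*[c]\iff q=[x]\text{ for some }x\le c.
\end{equation}
\end{lemma}

\begin{proof}
An isomorphism $\phi:\dn c\to\dn d$ restricts to isomorphisms $\dn x\to\dn\phi(x)$. So it preserves types, and the right side of \eqref{eq:order} depends only on $[c]$. Taking $x=c$ gives reflexivity. If $r\le^*q\le^*[c]$, then $q=[y]$ and $r=[x]$ with $x\le y\le c$, which gives transitivity. Antisymmetry holds because $x<c$ implies $|\dn x|<|\dn c|$.
\end{proof}

\subsection{Merging Tasks}

\begin{definition}[Common Supergraph and Twins]
Let $\mathcal T$ be a finite family of dense tasks, and let $\Q$ be the set of types of their nodes. A \emph{common supergraph} is a diagram having a node of every type in $\Q$. It is \emph{minimal} if it has as few nodes as possible. \emph{Twins} are two distinct equivalent nodes that lie in a single history $\dn c$ of a single task.
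\end{definition}

Let $\mathcal H^*$ be the diagram $(\Q,\le^*)$. This is the diagram of \cite[Theorem 3.7]{LG}. That diagram has one node per equivalence class and is ordered by the transitive closure of the pairs $([x],[c])$ with $x\le c$ in some task. By Lemma~\ref{lem:order}, these pairs already form the partial order $\le^*$ on $\Q$.

\begin{theorem}[Minimal Common Supergraph Criterion]\label{thm:main}
If $\mathcal T$ has no twins, in particular if no task repeats an input token, then $\mathcal H^*$ is a minimal common supergraph of $\mathcal T$.
\end{theorem}

\begin{proof}
Let $c$ be a node of a task. By \eqref{eq:order}, the input-preserving map $x\mapsto[x]$ sends $\dn c$ onto the history of the node $[c]$ in $\mathcal H^*$. It is injective because there are no twins. Hence, for $x,y\in\dn c$,
\begin{equation}\label{eq:key}
 [x]\le^*[y]\iff [x]=[z]\text{ for some }z\le y\iff x\le y.
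\end{equation}
So the map is an isomorphism, and $\mathcal H^*$ is a common supergraph. It has $|\Q|$ nodes, and every common supergraph needs a node for each of the $|\Q|$ types.
\end{proof}

The same line shows that the hypothesis cannot be weakened and that the optimum is unique.

\begin{theorem}[Necessity and Uniqueness]\label{thm:converse}
If some common supergraph $\mathcal G$ has exactly $|\Q|$ nodes, then $\mathcal T$ has no twins and $\mathcal G\cong\mathcal H^*$. In particular, $\mathcal H^*$ is a common supergraph only if $\mathcal T$ has no twins.
\end{theorem}

\begin{proof}
By counting, $x\mapsto[x]$ is a bijection from $\mathcal G$ to $\Q$. So \eqref{eq:key} holds for all $x,y\in\mathcal G$, and the bijection is an isomorphism. Each history in $\mathcal T$ is isomorphic to a history in $\mathcal G$, whose nodes have distinct types. Since isomorphisms preserve types, there are no twins.
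\end{proof}

Definition 3.1 of \cite{LG} places a task on a subset of the sample's token indices. If this means that the inputs of a task are distinct, Theorem~\ref{thm:main} is the entire criterion. (Occurrences of one word at different places are distinct tokens.) The multisets in \cite[Definition 3.4]{LG} suggest that repetitions may be allowed. Under that reading the unrestricted statement is false, as Section~\ref{sec:repeat} shows, and Theorems~\ref{thm:main} and~\ref{thm:converse} give its exact range of validity.

\section{Case Studies}

This section recovers the masks of \cite{LG} and then examines repeated tokens. None of it is needed for the proofs above.

\subsection{Causal, Block Two-Stream and Butterfly Attention}

No task in these three families repeats a token. In each case the minimal common supergraph is therefore unique, and it is found by listing histories.

\begin{itemize}
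\item \textbf{Causal Attention.} The diagrams are the chains $w_1<\dots<w_k$ for $1\le k<n$. These chains are also the histories, so $\mathcal H^*$ is a chain of $n-1$ nodes.

\item \textbf{Block Two-Stream Attention.} The diagrams are $B_1<\dots<B_k<X_k$ for $1\le k<N$, where the $B_i$ are content blocks and $X_k$ is a block of mask tokens. One type ends in each $B_k$ and one in each $X_k$. Thus $\mathcal H^*$ is a chain of $N-1$ nodes with one further node attached above each.

\item \textbf{Butterfly Attention.} For $1\le k\le n$, diagram $k$ places a substitute token $w'_k$ above the two chains $w_1<\dots<w_{k-1}$ and $w_n<\dots<w_{k+1}$. The histories are $n-1$ forward chains, $n-1$ backward chains and the $n$ whole diagrams. Thus $\mathcal H^*$ has $3n-2$ nodes.
\end{itemize}

\subsection{A Task with a Repeated Token}\label{sec:repeat}

On a sample of three tokens $u,v,w$, take the single task with inputs $(u,u,v)$, label $w$ at the last position, and
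\[
 A=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix}.
\]
It is dense, since $A\times A=A$. Its first two nodes are twins, so $\mathcal H^*$ has two nodes. But the last node has a history of three nodes, so every common supergraph has at least three. The step of \cite{LG} that fails here is the inference from containing a quotient of each diagram to being a common supergraph.

\subsection{A Weighted Mask for Arbitrary Families}

What the example loses is a multiplicity. It can be restored if mask entries other than $0$ and $-\infty$ are allowed, using the logarithmic bias that Bolya et al.\ call proportional attention \cite{ToMe}.

For $p=[c]$ and $q$ in $\Q$, let $\mu(p,q)$ be the number of nodes of type $q$ in $\dn c$. Fix a listing of each multiset $\mathcal I_q$. Use it to index the positions of $\mathcal H^*$ as $(q,b)$, and those of any task node $x$ of type $q$ as $(x,b)$. With rows as queries and $\log0=-\infty$, define
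\[
 M^*_{(p,a),(q,b)}=\log\mu(p,q).
\]
If there are no twins, then $\mu\le1$ and this is the ordinary mask of $\mathcal H^*$.

\begin{theorem}[Exact Weighted Merging]
Let $\mathcal T$ be any finite family of dense tasks in which every position may attend to itself. Consider a deterministic network of shared position-wise maps and softmax attention heads, with positional information supplied only through the tokens. At every layer, the state at $(c,a)$ in its own task equals the state at $([c],a)$ under the additive mask $M^*$.
\end{theorem}

\begin{proof}
The claim holds at the input and is preserved by position-wise maps, including residual sums. Suppose it holds before a head with score function $s$ and value function $f$. Write $h$ for the merged states and $p=[c]$. Grouping nodes by type, the softmax numerator at $(c,a)$ is
\[
 \sum_{x\le c}\sum_b e^{s(h_{p,a},\,h_{[x],b})}f(h_{[x],b})
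 =\sum_{q\in\Q}\sum_b e^{s(h_{p,a},\,h_{q,b})+\log\mu(p,q)}f(h_{q,b}).
\]
The right side is the numerator at $(p,a)$. Replacing $f$ by $1$ shows that the denominators also agree.
\end{proof}

\section{Conclusion}

Both results of Li and Guo follow by mapping into an order that is already available. Positions map to their sets of reachable inputs, ordered by inclusion, and this gives the Hasse diagram. Nodes map to their types, ordered by prefix, and this gives the minimal common supergraph exactly when the map is injective on every history.

For families with twins, the same node set still reproduces the computation once the mask is weighted. We have not determined the smallest common supergraph for such families when the mask is restricted to $0$ and $-\infty$. Theorem~\ref{thm:converse} shows that it has more than $|\Q|$ nodes.

\begin{thebibliography}{9}

\bibitem{Wu}
X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka and A.~Jadbabaie.
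On the role of attention masks and LayerNorm in Transformers.
arXiv:2405.18781, 2024.

\bibitem{Radix}
M.~Feil and J.~Lipp.
RadixMLP: Intra-batch deduplication for causal Transformers.
arXiv:2601.15013, 2026.

\bibitem{LG}
C.~Li and H.~Guo.
Hasse diagrams for attention: A partial order framework for designing Transformer masks.
arXiv:2606.09951, 2026.

\bibitem{NPW}
M.~Nielsen, G.~Plotkin and G.~Winskel.
Petri nets, event structures and domains, part I.
\emph{Theoretical Computer Science}, 13:85--108, 1981.

\bibitem{Pratt}
V.~Pratt.
Modeling concurrency with partial orders.
\emph{International Journal of Parallel Programming}, 15:33--71, 1986.

\bibitem{Rensink}
A.~Rensink.
Posets for configurations!
In \emph{CONCUR '92}, LNCS 630. Springer, 1992.

\bibitem{PRCHH}
H.~Ponce-de-Le\'on, C.~Rodr\'iguez, J.~Carmona, K.~Heljanko and S.~Haar.
Unfolding-based process discovery.
In \emph{ATVA}, 2015. Full version: arXiv:1507.02744.

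\bibitem{HNC}
F.~Harary, R.~Z. Norman and D.~Cartwright.
\emph{Structural Models: An Introduction to the Theory of Directed Graphs}.
Wiley, 1965.

\bibitem{ToMe}
D.~Bolya, C.-Y. Fu, X.~Dai, P.~Zhang, C.~Feichtenhofer and J.~Hoffman.
Token merging: Your ViT but faster.
In \emph{ICLR}, 2023. arXiv:2210.09461.

\end{thebibliography}
\end{document}
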